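# A Note on the Number of Nominal Problems Needed to Approximate Robust Combinatorial Optimization with Generalized Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized interval uncertainty bounds the total deviation of each of $m$ subsets of items from below and from above. Yaman showed that, for a laminar family of subsets, the robust problem reduces to $2^m$ nominal problems. We determine how far this number can be reduced if an $\alpha$-approximate solution is enough, assuming that weights are nonnegative and that the feasible set is accessible only through a nominal solver. For fixed $\alpha\ge1$, the answer for laminar families is $(1+(\alpha-1)^{\alpha-1}/\alpha^\alpha)^{m+o(m)}$. The lower bound holds for adaptive randomized algorithms. The upper bound extends approximate brute-force search from linear to monotone submodular costs. Laminarity matters: for sets of consecutive items with two-sided bounds, every ratio below 2 requires $2^{m-2}-1$ nominal problems. For arbitrary families and fixed $\alpha>1$, the answer is $(\alpha/(\alpha-1))^{m+o(m)}$.

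**Keywords** robust combinatorial optimization, interval uncertainty, oracle complexity, approximation, submodular functions.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items and let $X\subseteq\{0,1\}^n$ be a nonempty set of feasible solutions. The *nominal problem* with weight vector $c$ is $\min_{x\in X}cx$. Given an uncertainty set $U$, we study the robust problem

$$RCO(U)\qquad \mathrm{OPT}=\min_{x\in X}f(x),\quad\text{where } f(x)=\max_{c\in U}cx.$$

Our set $U$ is the generalized interval uncertainty set of Yaman [9]. Let $K=\{1,\dots,m\}$, and let $N_k\subseteq N$ and $0\le\lambda_k\le\Lambda_k$ for $k\in K$. Then $U$ consists of the vectors $c=l+\delta$ with

$$\lambda_k\le\sum_{i\in N_k}\delta_i\le\Lambda_k\quad(k\in K),\qquad 0\le\delta_i\le u_i-l_i\quad(i\in N).\tag{1}$$

We assume throughout that $U\neq\emptyset$ and $l\ge0$.

The family $N_1,\dots,N_m$ is *laminar* if any two of its members are disjoint or nested. Goerigk and Lendl [5] solved $RCO(U)$ with $2^m$ nominal problems when the family is a partition and $\lambda=0$. Yaman [9] obtained the same number for all laminar families with two-sided bounds. We ask how much of this exponential work can be saved by accepting an approximate solution. A small example shows where a saving can come from.

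▶ **Example.** Let $N_1,N_2,N_3$ be a partition of $N$ into three regions, with $u_i-l_i=3$, $\lambda_k=0$ and $\Lambda_k=3$. The exact method tries every set $S$ of regions. It pays the largest total deviation $r(S)=3|S|$ of these regions, and solves the nominal problem with weights $l_i$ inside them and $u_i$ outside. Each $S$ is contained in one of $\emptyset$, $\{1,2\}$, $\{3\}$, $\{1,2,3\}$ whose price is at most $2r(S)$. So four nominal problems instead of eight give a 2-approximation.

Now limit the total deviation of $N$ to 5 and set $\lambda_1=\lambda_2=\lambda_3=1$. One, two and three regions then cost 3, 4 and 5. With nested sets and lower bounds, a region no longer has a price of its own.

We use the following model. An algorithm knows the description of $U$. It accesses $X$ only by calling a solver that, given any $c\in\mathbb R^n$, returns some optimal solution of the nominal problem. It may be adaptive and randomized. It is an *$\alpha$-approximation* if, for every $X$ and every such solver, it outputs with probability at least $1/2$ an $x\in X$ with $f(x)\le\alpha\,\mathrm{OPT}$.

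For a class of uncertainty sets, let $Q(m,\alpha)$ be the least $q$ such that every member with $m$ subsets, on any number of items, has an $\alpha$-approximation that makes at most $q$ calls. Only calls are counted. All our upper bounds on $Q$ are attained by deterministic algorithms. With $0^0=1$, put

$$b(\alpha)=1+\sup_{0<z\le1}z^{\alpha-1}(1-z)=1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.\tag{2}$$

Our main result identifies the best possible base of the exponential.

▶ **Theorem 1.** *Let $\alpha\ge1$ be fixed or, more generally, let $1\le\alpha=o(m/\log m)$. For laminar families,*

$$Q(m,\alpha)=b(\alpha)^{(1+o(1))m}.$$

*The lower bound holds already for partitions with $\lambda=0$. The upper bound is attained by a list of nominal problems that does not depend on $X$, and it remains valid if each of them is solved only within a factor $\alpha$.*

Thus the base 2 of [9] is optimal for exact solutions. The optimal base is about $1.385$ for ratio $3/2$ and exactly $1.25$ for ratio 2. If the nominal problem is itself solved by a 2-approximation algorithm, then $1.25^{m+o(m)}$ runs of it retain the ratio 2.

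Theorem 1 also says that the lower bounds $\lambda_k$ do not affect the base for laminar families. This fails for a very simple class of crossing families.

▶ **Theorem 2.** *Consider families in which every $N_k$ consists of consecutive items.*

*(a) If $\lambda=0$, then $Q(m,\alpha)=b(\alpha)^{m+o(m)}$ for every fixed $\alpha\ge1$.*

*(b) If $\lambda$ is unrestricted, then $Q(m,\alpha)\ge2^{m-2}-1$ for all $m\ge2$ and $1\le\alpha<2$.*

Finally, we determine the base when the family is unrestricted.

▶ **Theorem 3.** *Let $\alpha>1$ be fixed. For arbitrary families,*

$$Q(m,\alpha)=\Big(\frac{\alpha}{\alpha-1}\Big)^{m+o(m)}.$$

*The lower bound holds already for $\lambda=0$.*

Since $\alpha/(\alpha-1)<2$ for $\alpha>2$, the threshold 2 in Theorem 2(b) cannot be raised.

Section 2 discusses earlier work and sets up the dual formulation. Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4. Section 5 contains two closing remarks.

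## 2 Related results and a dual formulation

Reductions of robust problems to lists of nominal problems go back to Bertsimas and Sim [1], who use $n+1$ of them for a single cardinality budget. Poss [7] gives exact and approximate reductions for a fixed number of knapsack constraints with nonnegative coefficients. Such constraints cannot express the lower bounds in (1). For partitions into an unbounded number of sets, Goerigk and Lendl [5] solve the selection problem in polynomial time and prove hardness for other nominal problems.

The closest results come from exponential-time approximation. Esmer, Kulik, Marx, Neuen and Sharma [2] introduced $b(\alpha)$ under the name $\mathtt{brute}(\alpha)$. They showed that it is the optimal base for approximating a smallest member of a monotone set family given by a membership oracle. In [3], they extended the upper bound to linear costs by grouping elements of similar cost. Together with [5], this yields the upper bound of Theorem 1 for partitions and fixed $\alpha$.

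Grouping by cost is not available for laminar families, as the example shows. Our main step is to prove that the same base suffices for every monotone submodular cost (Lemma 6). For the lower bound in Theorem 1, we use the counting argument of [2]. What has to be added is that a nominal solver, called with arbitrary real weights, reveals no more hidden solutions than a membership test (Lemma 7). The upper bound in Theorem 3 uses the classical technique of covering a convex body by random translates; see Rogers and Zong [8].

We now rewrite the dual formulation of [9]. Let $d_i=u_i-l_i$, and let $a_i\in\{0,1\}^m$ be the row vector indicating the sets that contain item $i$. Put $\varphi_k(t)=\max\{\Lambda_kt,\lambda_kt\}$ and $t^+=\max\{t,0\}$. By linear programming duality,

$$f(x)=\min_{y\in\mathbb R^m}L(x,y),\qquad L(x,y)=lx+\sum_{k\in K}\varphi_k(y_k)+\sum_{i\in N}d_i(x_i-a_iy)^+.\tag{3}$$

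The function $g(y)=L(0,y)$ is convex and positively homogeneous, and $g(y)\ge f(0)=0$. For binary $x$,

$$L(x,y)=g(y)+c(y)x,\qquad c_i(y)=l_i+d_i\big((1-a_iy)^+-(-a_iy)^+\big)\in[l_i,u_i].\tag{4}$$

Hence minimizing $L(\cdot,y)$ over $X$ is a nominal problem.

## 3 Proof of Theorem 1

The proof uses four lemmas. The first three give the upper bound, and the fourth is the source of all our lower bounds.

Let the family be laminar. We may assume that its sets are nonempty and distinct, since deleting empty sets and merging equal ones only decreases $m$. Let $k(i)$ be the index of the smallest set containing item $i$, and let $\pi(k)$ be the index of the smallest set strictly containing $N_k$. Either index is 0 if there is no such set. For $S\subseteq K$, define

$$r(S)=\max\Big\{\sum_{i:\,k(i)\in S}\delta_i:\ \delta\text{ satisfies (1)}\Big\},\qquad c^S_i=\begin{cases}l_i&\text{if }k(i)\in S,\\u_i&\text{otherwise.}\end{cases}$$

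A *polymatroid function* is a nondecreasing submodular set function that vanishes on $\emptyset$. The first lemma combines the integrality result of [9] with a known property of laminar systems, which define generalized polymatroids [4]. We include a direct proof.

▶ **Lemma 4.** *If the family is laminar, then $r$ is a polymatroid function and, for all binary $x$,*

$$f(x)=\min_{S\subseteq K}\big(r(S)+c^Sx\big).\tag{5}$$

**Proof.** Make the invertible substitution $y_k=s_k-s_{\pi(k)}$, where $s_0=0$. Then $a_iy=s_{k(i)}$, and $L(x,y)-lx$ becomes

$$F(x,s)=\sum_{k\in K}\varphi_k(s_k-s_{\pi(k)})+\sum_{i\in N}d_i(x_i-s_{k(i)})^+.$$

Every term has the form $\psi(p-q)$ with $\psi$ convex and positively homogeneous. For such a function, $\psi(p-q)=\int_{\mathbb R}\psi(\mathbf 1[p>\tau]-\mathbf 1[q>\tau])\,d\tau$. Put $s_k^\tau=\mathbf 1[s_k>\tau]-\mathbf 1[0>\tau]$ and define $x^\tau$ in the same way. Then

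$$F(x,s)=\int_{\mathbb R}F(x^\tau,s^\tau)\,d\tau.$$

For $\tau\notin[0,1)$ we have $x^\tau=0$, so the integrand is nonnegative because $g\ge0$. For $\tau\in[0,1)$ we have $x^\tau=x$, and $s^\tau$ is binary. Hence $F(x,\cdot)$ has a binary minimizer.

Each term $\psi(p-q)$ is submodular on $\{0,1\}^2$, as $\psi(1)+\psi(-1)\ge0$. So $F$ is submodular on binary vectors. Taking the meet and join of two minimizers shows that $f(x)-lx=\min_{s\in\{0,1\}^m}F(x,s)$ is submodular in $x$. Let $\chi^S$ be the indicator vector of $\{i:k(i)\in S\}$. Then $r(S)=f(\chi^S)-l\chi^S$, so $r$ is submodular. It is nondecreasing because $\delta\ge0$, and $r(\emptyset)=0$.

The inequality $f(x)\le r(S)+c^Sx$ follows from the definitions. Conversely, let $S$ be the support of a binary minimizer $s$, and let $y$ correspond to $s$. Then $c(y)=c^S$, so $f(x)=g(y)+c^Sx$. Moreover, $r(S)+l\chi^S=f(\chi^S)\le L(\chi^S,y)=g(y)+l\chi^S$. Thus $f(x)\ge r(S)+c^Sx$. ◀

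We next look for a short list of subsets of $K$ in which every $S$ has a superset of comparable price. The sets are drawn at random, one element at a time. An element is accepted with a probability that decays exponentially in its current marginal price. The rate of decay is proportional to the current overspending, a device familiar from Lyapunov drift methods [6].

Let $r$ be any polymatroid function on $K$, and let $\beta\ge1$ and $0<\varepsilon\le1$. Put

$$b=b(\beta),\qquad t=\lceil48/\varepsilon^3\rceil,\qquad B=1+m\ln b,\qquad\eta=\frac{4B}{(\varepsilon\beta t)^2}.$$

A *guess* consists of a number $\Delta>0$ and integers $0=h_0\le h_1\le\dots\le h_m<2t$. Write $S_k=S\cap\{1,\dots,k\}$. The guess *fits* $S$ if

$$t\le r(S)/\Delta<2t\qquad\text{and}\qquad h_k=\lfloor r(S_k)/\Delta\rfloor\quad\text{for all }k.$$

Given a guess, scale $r$ so that $\Delta=1$. Start from $T_0=\emptyset$. For $k=1,\dots,m$, compute $w_k=r(T_{k-1}\cup\{k\})-r(T_{k-1})$ and proceed as follows.

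- If $h_k>h_{k-1}$, put $\theta_k=0$ and accept $k$.
- If $h_k=h_{k-1}$, put $\theta_k=\eta\,(r(T_{k-1})-\beta h_{k-1})^+$ and $z_k=e^{-\theta_kw_k}$. Reject $k$ if $w_k>1$. Otherwise accept $k$ with probability $z_k^{\beta-1}/b$.

Let $T_k=T_{k-1}\cup\{k\}$ if $k$ is accepted, and $T_k=T_{k-1}$ otherwise. The output is $T=T_m$.

▶ **Lemma 5.** *If the guess fits $S$, then with probability at least $\frac15b^{-(1+\varepsilon)m}$ we have $S\subseteq T$ and $r(T)\le(1+\varepsilon)\beta\,r(S)$.*

**Proof.** Define

$$D_k=r(T_k)-\beta r(S_k),\qquad\xi_k=D_k-D_{k-1},\qquad Z_k=\mathbf 1[S_k\subseteq T_k]\exp\Big(-\sum_{j\le k}\theta_j\xi_j\Big).$$

We first show that $\mathbb E[Z_k\mid T_{k-1}]\ge Z_{k-1}/b$. Note that $T_{k-1}$ determines all earlier steps. We may assume $S_{k-1}\subseteq T_{k-1}$, since otherwise $Z_{k-1}=0$. There are three cases.

*Case 1: $h_k>h_{k-1}$.* Then $k$ is accepted and $\theta_k=0$, so $Z_k=Z_{k-1}$.

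*Case 2: $h_k=h_{k-1}$ and $k\in S$.* By submodularity, $w_k\le r(S_k)-r(S_{k-1})<1$. So $k$ is accepted with probability $z_k^{\beta-1}/b$. If it is accepted, then $\xi_k\le-(\beta-1)w_k$, and hence $Z_k\ge z_k^{-(\beta-1)}Z_{k-1}$.

*Case 3: $h_k=h_{k-1}$ and $k\notin S$.* If $w_k>1$, then $Z_k=Z_{k-1}$. Otherwise $Z_k/Z_{k-1}$ equals $z_k$ on acceptance and 1 on rejection. By (2), its expectation is

$$1-\frac{z_k^{\beta-1}(1-z_k)}{b}\ge1-\frac{b-1}{b}=\frac1b.$$

Since $Z_0=1$, we obtain

$$\mathbb E[Z_m]\ge b^{-m}.\tag{6}$$

Next we bound $Z_m$ on any run with $S\subseteq T$. Let $\Psi(D)=(D^+)^2/2$. We claim that, for every $k$,

$$\Psi(D_k)-\Psi(D_{k-1})\le\theta_k\xi_k/\eta+2\beta|\xi_k|.\tag{7}$$

In Case 1 we have $k\in S$, and submodularity gives $\xi_k\le0$. The left side of (7) is then nonpositive, while the right side is nonnegative.

In Cases 2 and 3 we have $|\xi_k|\le\beta$. Also $|\theta_k/\eta-D_{k-1}^+|\le\beta$, because $0\le r(S_{k-1})-h_{k-1}<1$. The derivative $\Psi'(D)=D^+$ is 1-Lipschitz, so the left side of (7) is at most $D_{k-1}^+\xi_k+\xi_k^2/2$. These three estimates give (7).

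Put $R=r(S)\in[t,2t)$ and write $r(T)=(1+v)\beta R$. Then $D_m=v\beta R$. As $r$ is nondecreasing, $\sum_k|\xi_k|\le r(T)+\beta R=(v+2)\beta R$. Summing (7) yields

$$\ln Z_m\le\eta\beta^2\Big(2R(v+2)-\tfrac12R^2(v^+)^2\Big).$$

If $v>\varepsilon$, then $v+2\le3v^2/\varepsilon^2$. Since $R\ge24/\varepsilon^2$, this gives $2R(v+2)\le R^2v^2/4$, and so

$$\ln Z_m\le-\eta\beta^2t^2\varepsilon^2/4=-B.$$

If $v\le\varepsilon$, then

$$\ln Z_m\le6\eta\beta^2R\le\frac{48B}{\varepsilon^2t}\le\varepsilon B.$$

Let $p$ be the probability that $S\subseteq T$ and $v\le\varepsilon$. Since $Z_m=0$ when $S\not\subseteq T$, inequality (6) implies $b^{-m}\le e^{-B}+p\,e^{\varepsilon B}$. Therefore

$$p\ge(1-e^{-1})\,e^{-\varepsilon}\,b^{-(1+\varepsilon)m}\ge\tfrac15b^{-(1+\varepsilon)m}.\qquad◀$$

▶ **Lemma 6.** *Let $r$ be a polymatroid function on $K$, and let $\beta\ge1$ and $0<\varepsilon\le1$. There is a family $\mathcal T$ of at most*

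$$(m+1)^{O(\varepsilon^{-3})}\,b(\beta)^{(1+\varepsilon)m}$$

*subsets of $K$ such that every $S\subseteq K$ has a superset $T\in\mathcal T$ with $r(T)\le(1+\varepsilon)\beta\,r(S)$. The implied constant is absolute.*

**Proof.** Put the set $\{k:r(\{k\})=0\}$ in $\mathcal T$. It has price 0 and contains every $S$ with $r(S)=0$.

If $r(S)>0$, then $r(\{k\})\le r(S)\le m\,r(\{k\})$ for some $k\in S$. Hence some guess with $\Delta=2^jr(\{k\})/t$ and an integer $0\le j\le\log_2m$ fits $S$. There are at most $m^2$ values of $\Delta$ of this form and at most $(m+1)^{2t-1}$ sequences $h$.

For each of these guesses, run the procedure $\lceil5(m+1)b^{(1+\varepsilon)m}\rceil$ times independently and add the outputs to $\mathcal T$. By Lemma 5, a given $S$ lacks a suitable superset with probability at most $e^{-(m+1)}$. A union bound over the $2^m$ sets shows that $\mathcal T$ is as required with probability greater than $1/2$. ◀

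The construction is explicit: each run takes $m$ evaluations of $r$ and at most $m$ biased coin flips.

For the lower bounds we use *block instances*. In these, $l_i=0$, $u_i=1$ and $\Lambda_k=1$ for all $i$ and $k$. The items are partitioned into blocks $P_j$, $j\in E$, of $|E|$ items each. Every $N_k$ is a union of blocks, and every block lies in some $N_k$.

The total deviation of a block is at most 1, so it can be placed on any single item of the block. Hence, if $G\subseteq E$ indexes the blocks from which $x$ takes at least one item, then $f(x)=\rho(G)$, where

$$\rho(G)=\max\Big\{\sum_{j\in G}\zeta_j:\ \zeta\ge0,\ \ \lambda_k\le\sum_{j:\,P_j\subseteq N_k}\zeta_j\le1\ \ (k\in K)\Big\}.\tag{8}$$

▶ **Lemma 7.** *In a block instance, let $H$ be a random subset of $E$ that always satisfies $\rho(H)\le\kappa$. Suppose that $\Pr[H\subseteq G]\le p$ for every $G\subseteq E$ with $\rho(G)\le\alpha\kappa$. Then every $\alpha$-approximation makes at least $1/(2p)-1$ calls in the worst case.*

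**Proof.** If $\rho(E)\le\alpha\kappa$, then $p\ge1$ and there is nothing to prove. Otherwise the set $X_0=\{x\in\{0,1\}^n:f(x)>\alpha\kappa\}$ is nonempty. Let $x^H$ be the indicator vector of $\bigcup_{j\in H}P_j$, and put $X_H=X_0\cup\{x^H\}$. The only $\alpha$-approximate solution in $X_H$ is $x^H$.

Say that $c\in\mathbb R^n$ *reveals* $H$ if $cx^H<\min_{x\in X_0}cx$. We claim that a fixed $c$ reveals $H$ with probability at most $p$. Let $G$ be the union of all sets revealed by $c$. It suffices to show that $\rho(G)\le\alpha\kappa$, which is clear if $G=\emptyset$.

Otherwise choose at most $|E|$ revealed sets with union $G$, and let $\bar x$ be the average of the corresponding vectors $x^H$. Then $c\bar x<\min_{x\in X_0}cx$. As each block has $|E|$ items, $\bar x$ lies in the polytope

$$\Big\{x\in[0,1]^n:\ \sum_{i\in P_j}x_i\ge1\ \ (j\in G),\quad\sum_{i\in P_j}x_i=0\ \ (j\notin G)\Big\}.$$

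This polytope is integral because the blocks are disjoint. So it contains a binary $x$ with $cx\le c\bar x$. This $x$ is not in $X_0$, and thus $\rho(G)=f(x)\le\alpha\kappa$. The claim follows.

Fix a solver for $X_0$. Let the solver for $X_H$ return $x^H$ when $c$ reveals $H$, and answer like the solver for $X_0$ otherwise. Take an algorithm that makes at most $q$ calls, fix its random choices, and run it on $X_0$. It behaves identically on $X_H$ unless one of these calls reveals $H$, which has probability at most $qp$. Its output on $X_0$ equals $x^H$ with probability at most $p$, since each single value of $H$ has probability at most $p$. Averaging over the random choices of the algorithm gives $1/2\le(q+1)p$. ◀

**Proof of Theorem 1.** By (2), the function $\alpha\ln b(\alpha)$ is continuous and positive on $[1,\infty)$ and tends to $1/e$. Hence $m\ln b(\alpha)=\Theta(m/\alpha)$. For $\alpha=o(m/\log m)$, every fixed power of $m+1$ is therefore of the form $b(\alpha)^{o(m)}$.

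For the lower bound, take the block instance with $E=K$, $N_k=P_k$ and $\lambda=0$. Here $\rho(G)=|G|$. Let $H$ be a uniformly random subset of $K$ of size $\kappa$. Then Lemma 7 applies with $p=\binom{\lfloor\alpha\kappa\rfloor}{\kappa}\big/\binom m\kappa$. For $0<z\le1$, the binomial theorem gives

$$\binom{\lfloor\alpha\kappa\rfloor}{\kappa}(1-z)^\kappa z^{(\alpha-1)\kappa}\le1.$$

Thus $1/p\ge\binom m\kappa(b(\alpha)-1)^\kappa$. The right sides sum to $b(\alpha)^m$ over $\kappa=0,\dots,m$. The best choice of $\kappa$ therefore gives

$$Q(m,\alpha)\ge\frac{b(\alpha)^m}{2(m+1)}-1.$$

For the upper bound, fix $\varepsilon\in(0,1]$ and put $\beta=\max\{1,\alpha/(1+\varepsilon)\}$. If $\beta=1$, let $\mathcal T$ consist of all $2^m$ subsets of $K$. Otherwise take $\mathcal T$ from Lemma 6, applied to the function $r$ of Lemma 4. For each $T\in\mathcal T$, find a solution $x^T$ that is within a factor $\alpha$ of optimal for the weights $c^T$. Output the one with the least value of $f$.

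Let $x^*$ be a robust optimum, and let $S$ attain the minimum in (5) for $x^*$. Choose $T\in\mathcal T$ with $S\subseteq T$ and $r(T)\le\alpha r(S)$. Since $0\le c^T\le c^S$,

$$f(x^T)\le r(T)+c^Tx^T\le\alpha r(S)+\alpha c^Sx^*=\alpha\,\mathrm{OPT}.$$

Consequently,

$$\ln Q(m,\alpha)\le(1+\varepsilon)\,m\ln b(\beta)+O(\varepsilon^{-3}\ln(m+1)).\tag{9}$$

By the first paragraph, $\ln(\alpha\ln b(\alpha))$ is a uniformly continuous function of $\ln\alpha$. So $\ln b(\beta)/\ln b(\alpha)\to1$ as $\varepsilon\to0$, uniformly in $\alpha$. Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof. ◀

▶ **Corollary 8.** *For laminar families, $m^{O(1)}$ calls suffice for a ratio $O(m/\log m)$, but not for any ratio $o(m/\log m)$.*

**Proof.** For the first claim, use (9) with $\varepsilon=1$ and $\alpha=2m/\ln m$, noting that $\ln b(\beta)\le1/\beta$. For the second, Theorem 1 gives $\ln Q(m,\alpha)=\Theta(m/\alpha)=\omega(\log m)$. ◀

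## 4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (a) If $\lambda=0$, duality gives

$$f(x)-lx=\min\Big\{\sum_k\Lambda_ky_k+\sum_id_i\mu_i:\ a_iy+\mu_i\ge x_i\ (i\in N),\ y,\mu\ge0\Big\}.$$

The constraint matrix is totally unimodular by the consecutive ones property. So there is an integral optimum, and truncating its entries at 1 makes it binary. Hence (5) holds with the linear function $r(S)=\sum_{k\in S}\Lambda_k$, where now $c_i^S=l_i$ for $i\in\bigcup_{k\in S}N_k$ and $c_i^S=u_i$ otherwise. The upper bound follows as in Theorem 1. The lower bound carries over because the sets of a partition can be taken to be consecutive.

(b) Let $h=m-1$. Take a block instance with consecutive blocks $P_1,\dots,P_{2h}$ and the sliding windows

$$N_k=P_k\cup\dots\cup P_{k+h-1},\qquad\lambda_k=\Lambda_k=1\qquad(k=1,\dots,m).$$

Subtracting the equations of neighboring windows shows that the constraints in (8) amount to $\zeta\ge0$, $\sum_{j\le h}\zeta_j=1$ and $\zeta_j=\zeta_{j+h}$ for $j\le h$. Therefore

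$$\rho(G)=\max_{1\le j\le h}|G\cap\{j,j+h\}|.$$

Let $H$ contain one element of each pair $\{j,j+h\}$, chosen uniformly and independently. Then $\rho(H)=1$. A set $G$ with $\rho(G)\le\alpha<2$ contains no pair, so it contains at most one of the $2^h$ values of $H$. Lemma 7 with $\kappa=1$ and $p=2^{-h}$ gives the bound. ◀

Theorem 3 needs two more lemmas. The first provides the hard instances.

▶ **Lemma 9.** *Let $\alpha>1$ and $1<\gamma<\alpha/(\alpha-1)$. For all large $m$, there is a block instance with $m$ sets and $\lambda=0$ for which every $\alpha$-approximation needs at least $\gamma^m$ calls.*

**Proof.** Fix an integer $J\ge1$, and put $\theta=\sqrt J$ and $V=\{0,\frac1J,\frac1{J-1},\dots,\frac12,1\}$. For a positive $v\in V$, let $v^-$ be its predecessor in $V$. Define $\psi(0)=1$ and $\psi(v)=e^{\theta v}-e^{\theta v^-}$. By telescoping,

$$\sum_{v\in V:\,v\le s}\psi(v)\le e^{\theta s}\qquad(s\ge0).\tag{10}$$

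Let $W=\sum_{v\in V}\psi(v)e^{-\alpha\theta v}$. If $v=1/j$ with $J^{1/3}\le j\le J$, then $\theta(v-v^-)\le J^{-1/6}$, and hence

$$\psi(v)e^{-\alpha\theta v}\ge e^{-\alpha J^{-1/6}}\int_{\theta v^-}^{\theta v}e^{-(\alpha-1)s}\,ds.$$

These intervals of integration cover $[0,\sqrt J/\lceil J^{1/3}\rceil]$. So $\liminf_{J\to\infty}W\ge1+1/(\alpha-1)$, and we may choose $J$ with $W>\gamma$.

Let $E$ consist of the nonempty subsets of $K$ with at most $J$ elements. Put the block $P_A$ in $N_k$ exactly when $k\in A$. Write $|y|=\sum_ky_k$. The dual of (8) is

$$\rho(G)=\min\Big\{|y|:\ y\ge0,\ \sum_{k\in A}y_k\ge1\ \ (A\in G)\Big\}.\tag{11}$$

For $y\in V^m$, let

$$H(y)=\{A\in E:\ y_k=1/|A|\text{ for all }k\in A\}.$$

By (11), $\rho(H(y))\le|y|$. Give $y$ the mass $e^{-\alpha\theta|y|}\prod_k\psi(y_k)$. The total mass is $W^m$, and $|y|$ takes at most $(m+1)^J$ values. Choose $\kappa$ so that the vectors with $|y|=\kappa$ have total mass at least $W^m/(m+1)^J$. Draw one of them with probability proportional to its mass, and put $H=H(y)$.

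Suppose that $\rho(G)\le\alpha\kappa$, and let $y'$ be optimal in (11). If $H(y)\subseteq G$, then for each $j\le J$ there are at most $j-1$ indices $k$ with $y_k=1/j>y'_k$. Indeed, $j$ such indices would form a set $A\in G$ with $\sum_{k\in A}y'_k<1$. So $y\le y'$ outside a set of at most $J^2$ indices, and there are at most $(m+1)^{J^2}$ choices for that set.

Apply (10) with $s=1$ on this set and with $s=y'_k$ at every other index $k$. The vectors with $|y|=\kappa$ and $H(y)\subseteq G$ then have total mass at most

$$(m+1)^{J^2}e^{\theta J^2}e^{\theta|y'|}e^{-\alpha\theta\kappa}\le(m+1)^{J^2}e^{\theta J^2}.$$

Thus Lemma 7 applies with $p=(m+1)^{J+J^2}e^{\theta J^2}W^{-m}$. As $J$ is fixed and $W>\gamma$, the result follows. ◀

The second lemma keeps the upper bound independent of $n$.

▶ **Lemma 10.** *For any family, $O(m)$ calls suffice to find an $x\in X$ with $f(x)\le2^{m+1}\mathrm{OPT}$.*

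**Proof.** Group the items into at most $2^m$ classes according to the vector $a_i$. For a class $I$, let $\tau(I)$ be the maximum of $\sum_{i\in I}\delta_i$ subject to (1). Moving deviation within a class does not change the total of any $N_k$. Hence, for binary $x$,

$$f(x)\ge lx+\min\Big\{\tau(I),\sum_{i\in I}d_ix_i\Big\}.\tag{12}$$

Let $0=\tau_0<\dots<\tau_p$ be the distinct values among 0 and the numbers $\tau(I)$, and put $\tau_{p+1}=\infty$. Let $c^j$ equal $l$ on the classes with $\tau(I)\le\tau_j$, and $u$ on the others. Then $f(x)\le c^jx+2^m\tau_j$, and $v_j=\min_{x\in X}c^jx$ is nonincreasing in $j$. Moreover,

$$\mathrm{OPT}<\tau_{j+1}\quad\Longrightarrow\quad v_j\le2^m\mathrm{OPT}.\tag{13}$$

To see this, let $x^*$ be a robust optimum. If $\mathrm{OPT}<\tau_{j+1}$, then (12) gives $\sum_{i\in I}d_ix^*_i\le\mathrm{OPT}-lx^*$ for every class with $\tau(I)>\tau_j$. Summing over these classes gives $c^jx^*\le2^m\mathrm{OPT}$.

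Binary search finds the least $j$ with $v_j\le2^m\tau_{j+1}$ in $O(m)$ calls. For this $j$ we have $v_j\le2^m\mathrm{OPT}$, either by (13) or because $\tau_{j+1}\le\mathrm{OPT}$. We also have $\tau_j\le\mathrm{OPT}$, since otherwise (13) for $j-1$ would contradict minimality. So the nominal optimum for $c^j$ has worst-case weight at most $2^{m+1}\mathrm{OPT}$. ◀

**Proof of Theorem 3.** The lower bound is Lemma 9. For the upper bound, consider the arrangement of the hyperplanes $ay=0$ and $ay=1$ in $\mathbb R^m$, for all nonzero $a\in\{0,1\}^m$. Its vertex set $Y$ has at most $2^{m(m+1)}$ elements. The cells are pointed, and $L(x,\cdot)$ is affine on each of them for binary $x$. So the minimum in (3) is attained in $Y$.

Let $B,\varepsilon>0$. Let $C$ be the intersection of $\{y:g(y)\le B\}$ with a cube that is centered at 0 and contains $Y$. Then $C$ is a convex body with 0 in its interior. For $y\in C$, the set $y+\varepsilon C$ lies in $(1+\varepsilon)C$ and occupies a fraction $(1+1/\varepsilon)^{-m}$ of its volume.

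Draw $\lceil m(m+1)(1+1/\varepsilon)^m\rceil$ independent uniform points from $(1+\varepsilon)C$. They all miss a given set $y+\varepsilon C$ with probability at most $e^{-m(m+1)}<1/|Y|$. Hence there is a list of this length that contains, for each $y\in Y\cap C$, a point $y'$ with $g(y'-y)\le\varepsilon B$. Solve the nominal problem with weights $c(y')$ for every $y'$ in the list.

Suppose that $B\ge\mathrm{OPT}$, and write $\mathrm{OPT}=L(x^*,y)$ with $x^*\in X$ and $y\in Y$. By (4), $g(y)\le\mathrm{OPT}$, so $y\in C$. Let $y'$ be a point of the list as above, and let $x'$ be the solution returned for it. The functions $\varphi_k$ and $t\mapsto t^+$ are subadditive. Therefore

$$f(x')\le L(x',y')\le L(x^*,y')\le L(x^*,y)+g(y'-y)\le\mathrm{OPT}+\varepsilon B.$$

It remains to choose $B$ and $\varepsilon$. Let $B_0$ be the worst-case weight of the solution from Lemma 10. If $B_0=0$, that solution is optimal. Otherwise put $\varepsilon=(\alpha-1)/(1+1/m)$ and try $B=B_0(1+1/m)^{-s}$ for $s=0,\dots,m(m+1)$. One of these values satisfies $\mathrm{OPT}\le B\le(1+1/m)\mathrm{OPT}$, so the best solution found is $\alpha$-approximate. Since $1+1/\varepsilon\le(1+1/m)\,\alpha/(\alpha-1)$, the total number of calls is $O\big(m^4(\alpha/(\alpha-1))^m\big)$. ◀

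## 5 Concluding Remarks

Our lower bounds concern reductions that work for every feasible set, as those of [5] and [9] do. They do not rule out faster algorithms that use the structure of a particular nominal problem.

The optimal base is now known for laminar families and for arbitrary families. For sets of consecutive items with two-sided bounds and $\alpha\ge2$, our results only place it between $b(\alpha)$ and $\alpha/(\alpha-1)$. Closing this gap would measure the cost of lower bounds on deviations over overlapping time windows.

## References

1. Dimitris Bertsimas and Melvyn Sim. Robust discrete optimization and network flows. *Math. Program.*, 98(1):49–71, 2003.
2. Barış Can Esmer, Ariel Kulik, Dániel Marx, Daniel Neuen, and Roohani Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.
3. Barış Can Esmer, Ariel Kulik, Dániel Marx, Daniel Neuen, and Roohani Sharma. Approximate monotone local search for weighted problems. arXiv:2308.15306, 2023.
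4. András Frank and Éva Tardos. Generalized polymatroids and submodular flows. *Math. Program.*, 42:489–563, 1988.
5. Marc Goerigk and Stefan Lendl. Robust combinatorial optimization with locally budgeted uncertainty. *Open J. Math. Optim.*, 2, article no. 3, 2021.
6. Michael J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
7. Michael Poss. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optim.*, 27:88–102, 2018.
8. C. Ambrose Rogers and Chuanming Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44(1):215–218, 1997.
9. Hande Yaman. A note on robust combinatorial optimization with generalized interval uncertainty. *Open J. Math. Optim.*, 4, article no. 4, 2023.
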